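# Learning Equilibria in Asymmetric Congestion Games with Waiting or Free Disposal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning equilibrium is a profile of learning algorithms from which no player wishes to deviate, whatever the unknown payoffs turn out to be. Tennenholtz and Zohar proved that repeated symmetric congestion games have one, and that asymmetric games may not. We give general existence theorems for asymmetric games, assuming that players see all actions and their own cost on each resource.

Call a game *identifiable* if the cost of each shared resource to a lone user is determined by its costs at higher loads. Every identifiable congestion game has a learning equilibrium if players can visibly wait at a known, sufficiently large cost, or if they can drop resources from their bundles. For games with waiting we characterize exactly the classes of cost functions that guarantee existence. For polynomials of degree $d$, the threshold is $d+2$ potential users per shared resource.

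In identifiable games with free disposal and nondecreasing costs, we obtain half of the optimal welfare for matroids. For arbitrary bundles we obtain a quarter, given private communication. Resource selection games with abstention and nondecreasing costs need no identifiability: they always have a pure learning equilibrium with half of the optimal welfare.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Economics

**Keywords:** Learning Equilibrium, Asymmetric Congestion Games, Potential Functions

## 1. INTRODUCTION

Agents who compete for resources seldom have the same options. Commuters start from different homes, radios reach different channels, and firms can enter different markets. They also seldom know in advance what a resource will cost under a given load. They find out by using it, day after day, alongside others who are learning too.

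An algorithm recommended to such agents is useful only if they are willing to run it. *Learning equilibrium* [6] expresses this requirement in a strong form: no player should gain by replacing its algorithm, even if it knows all the costs.

Tennenholtz and Zohar [20] constructed socially optimal learning equilibria for all symmetric congestion games. They also found an asymmetric game with two players and three resources that has none. In that game each player has a resource that only it can use, and profits by pretending that this resource is expensive. Since almost every application is asymmetric, the example casts doubt on the reach of the concept.

We show that symmetry can be replaced by two conditions that do not require the players' options to resemble each other.

The first condition is that a player can visibly give up utility, either by waiting or by leaving part of its bundle unused. Our equilibria give each player its *marginal contribution to the optimal value of a Rosenthal potential*. This quantity does two jobs. It is the utility in a Clarke mechanism, so lying about private costs does not pay. It is also an upper bound on what a player can earn when the others optimize the potential without it, so disobedience does not pay either.

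The second condition answers an obstruction that comes from learning itself. A player who never leaves a resource prevents everyone else from finding out what it costs a lone user. We show that this can destroy all equilibria, even when every resource is open to every player. Identifiability says that the hidden number can be inferred. It holds, for example, if the uncongested costs of shared resources are known and all other costs are arbitrary.

Our main result is that **every identifiable congestion game with waiting has a learning equilibrium**. Bundles are arbitrary, and costs need not be monotone. The players settle on an approximate pure Nash equilibrium of the one-shot game, and the process that takes them there is itself in equilibrium. The hypothesis is exact for classes of cost functions. A class guarantees existence in all games with waiting that have at least $K$ potential users per shared resource *if and only if* its values at loads $2,\dots,K$ determine its value at load $1$.

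We then replace waiting by free disposal, which adds no new kind of action to the model. Existence again holds in all identifiable games. For nondecreasing costs we obtain half of the optimal welfare in matroid games, and a quarter in general if players can talk privately. In asymmetric resource selection games with abstention and nondecreasing costs, we obtain one half in pure strategies and without identifiability. Some constant loss is unavoidable.

Our bounds concern the number of rounds. We make no claim of computational efficiency.

### 1.1 Structure of the Paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats games with waiting, and Section 5 games with free disposal. Section 6 proves the welfare guarantees for free disposal. Section 7 gives the impossibility results and completes the characterization.

## 2. RELATED WORK

Learning equilibrium is due to Brafman and Tennenholtz [6]. When players cannot see each other's payoffs, existence is known for symmetric games with a correlation device [7], symmetric resource selection games [2], and symmetric congestion games [20]. We take two ideas from [20]: punishing by an equilibrium of the remaining $n-1$ players, and arranging that each round either punishes or teaches something new. There, symmetry is used to compare the deviator with an honest player. Our argument makes no such comparison.

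Selfish players have also been studied in multi-player bandits [5, 21], where each player picks one arm from a common set. Boursier and Perchet [5] treat heterogeneous rewards through random serial dictatorship. They also prove an impossibility result in which a player occupies the best arm, which is the closest precedent for Section 7. That result concerns low-regret algorithms, unobserved actions and an unknown number of players. Ours excludes every equilibrium although all actions are public. Rogers and Roth [17] select equilibria approximately truthfully in large congestion games, using a mediator. We need neither largeness nor a mediator.

Our reduction to truthfulness, punishments and a bad outcome for disputes follows the theory of belief-free equilibria [15], in which players hold their information from the start. The payments are those of Clarke and Groves [9, 12], applied to Rosenthal's potential [18]. Links between potentials and ex-post implementation appear in [16]. Paying by burning utility is studied in [14], and paying by discarding resources in [10]. The process in Section 6.2 is inspired by simultaneous eating [4]. Matroid congestion games are studied in [1]. The form of our characterization follows that of Harks and Klimm [13] for pure Nash equilibria in weighted games.

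## 3. PRELIMINARIES

It is convenient to work with rewards, which are negated costs.

**DEFINITION 3.1.** *A congestion game has a set $N$ of $n\ge2$ players, a set $\mathcal R$ of $m$ resources, and a nonempty family of bundles $\Sigma_i\subseteq2^{\mathcal R}$ for each player. Resource $r$ pays each user $u_r(k)$ when its load is $k$. In a profile $\sigma$ with loads $k_r(\sigma)$, player $i$ receives*
$$U_i(\sigma;u)=\sum_{r\in\sigma_i}u_r(k_r(\sigma)).$$

Let $N_r$ be the set of *potential users* of $r$, meaning the players with some bundle that contains $r$. We assume $n_r=|N_r|\ge1$. The resource is *private* if $n_r=1$ and *shared* otherwise, and $Q$ denotes the set of shared resources. A player is *captive* on $r$ if all its bundles contain $r$, and $f_r$ is the number of such players.

Rewards are bounded, and we scale them to lie in $[-1,1]$. A game is *monotone* if each $u_r$ is nonincreasing, that is, if costs are nondecreasing. Welfare is the sum of utilities, and $OPT$ is its maximum over profiles.

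### 3.1 Repeated Play

The *state* $u=(u_r)_r$ belongs to a known set $\mathcal S$. The players know the families $\Sigma_i$ but not the state. They play for $T$ rounds and value their expected average utility. We use the *perfect monitoring* of [20] throughout: after each round a player sees all actions, and the reward of each resource that it used.

**DEFINITION 3.2.** *A strategy profile is an $\epsilon$-learning equilibrium if, in every state, no player gains more than $\epsilon$ by changing its strategy. A game has a learning equilibrium if, for every $\epsilon>0$, it has an $\epsilon$-learning equilibrium for all large $T$.*

The deviation may depend on the state. Unless we say otherwise, players randomize independently and communicate only through their actions.

### 3.2 Waiting, Disposal and Identifiability

**DEFINITION 3.3.** *In a game with* waiting*, each player also chooses in every round whether to wait. Waiting is visible, costs that player $2m$, and has no other effect. A game has* free disposal *if each $\Sigma_i$ is closed under taking subsets.*

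Any larger known waiting cost would serve equally well. Waiting is strictly dominated in the one-shot game, so it changes neither the Nash equilibria nor $OPT$. Free disposal is the natural assumption when resources yield positive rewards, as channels and markets do.

**DEFINITION 3.4.** *For $K\ge2$, a game is $K$-*identifiable *if, for every shared $r$, any two states that agree on $u_r(2),\dots,u_r(\min\{K,n_r\})$ also agree on $u_r(1)$. It is* identifiable *if this holds for some $K$.*

A game is $2$-identifiable if $u_r(1)$ is known for all shared $r$. The same holds if each shared resource splits an unknown value equally among its users. The counterexample of [20] is $2$-identifiable, so identifiability alone does not give existence.

## 4. A LEARNING EQUILIBRIUM IN GAMES WITH WAITING

**THEOREM 4.1.** *Every $K$-identifiable congestion game with waiting has an $\epsilon$-learning equilibrium for all $T\ge\mathrm{poly}(n,m,2^K,1/\epsilon)$. If nobody deviates, play is deterministic, and after polynomially many rounds the chosen bundles form a fixed pure $\epsilon$-Nash equilibrium of the one-shot game.*

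We first describe the strategies, in a form that later sections reuse.

Loads below $f_r$ never occur on $r$, and by convention we treat their rewards as $0$. Let $\eta=1/\lceil10n^2m/\epsilon\rceil$. A *table* $v$ is a list of rewards $v_r(l)\in[-1,1]$, for $l\le n_r$, that are multiples of $\eta$. For results about monotone games, tables are required to be monotone. The *true table* is the state rounded down.

A *rule* assigns to each table $v$ a distribution $\mu(v)$ over action profiles. We write $V_i(v)=U_i(\mu(v);v)$, where utilities include any waiting. Given a rule and a *fallback profile*, the strategy has four phases.

1. **Learning.** The players follow a fixed schedule of at most $n^2m$ rounds, in which each player uses each resource at every load at which it can do so.

2. **Reporting.** The *witnesses* of a value $u_r(l)$, for $\max\{f_r,1\}\le l\le n_r$, are the players in $N_r$. The exception is $l=f_r\ge2$, where the witnesses are the captives. Each witness announces the rounded value, one bit per round, using two designated actions. Every bit string encodes some value.

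3. **Playing.** If the reports agree on a table $v$, the players follow a deterministic schedule that approximates $\mu(v)$. Otherwise they repeat the fallback profile.

4. **Punishing.** If player $i$ visibly departs from these instructions, the others switch for good to a punishment strategy against $i$.

Every witness knows the value it must report, provided the game is identifiable or has no captives. Indeed, a witness has observed the value itself unless $l=f_r=1$ and it is not the captive. In that case it has seen loads $2,\dots,n_r$ and infers $u_r(1)$. Note also that each value of a shared resource has at least two witnesses.

**LEMMA 4.2.** *Suppose that the game is identifiable or has no captives, and that the following hold for every player $i$.*

* *(Truthfulness) $U_i(\mu(v');v)\le V_i(v)$ whenever the tables $v,v'$ differ only on private resources of $i$.*
* *(Fallback) Under every table $v$, the fallback profile gives $i$ at most $V_i(v)$.*
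* *(Punishment) In every state, against every strategy of $i$, and for every $t\le T$, the first $t$ rounds of punishment give $i$ an expected total of at most $tV_i(v)+B$. Utility is measured here by the true table $v$.*

*If $B\le\epsilon T/2$ and $T\ge\mathrm{poly}(n,m,1/\epsilon)$, the strategies form an $\epsilon$-learning equilibrium. Each player's equilibrium utility is within $\epsilon/(2n)$ of $V_i(v)$.*

**PROOF.** We first construct the schedule. Under every table, expected utilities depend on a distribution only through the probabilities of the events "$j$ uses $r$ at load $l$" and "$j$ waits". By Carathéodory's theorem we may assume that $\mu$ is supported on $D\le n^2m+n+1$ profiles.

At step $t$, play a profile $\sigma$ whose count so far is furthest below $t\mu_\sigma$. No count ever exceeds $t\mu_\sigma+1$, so the counts stay within $2D$ of $t\mu$ in the $\ell_1$ norm. One-round utilities lie in $[-3m,m]$. Hence, under every table, the first $t$ steps give each player a total within $6mD$ of $t$ times its expected utility.

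Now measure utility by the true table $v$. Let $L$ be the length of the first two phases, which is polynomial. If everyone complies, the total of player $i$ is within $4mL+6mD$ of $TV_i(v)$.

Suppose that $i$ alone deviates. If the playing phase is reached, every shared value has been reported correctly by some other witness. The players therefore follow either the fallback profile or the schedule for a table that differs from $v$ only on private resources of $i$. In both cases any $t$ initial rounds of this phase give $i$ at most $tV_i(v)+6mD$. After the first visible departure the punishment bound applies, conditionally on the history. So the expected total of $i$ is at most
$$TV_i(v)+4m(L+1)+6mD+B.$$
Returning from $v$ to $u$ changes each round's utility by at most $m\eta\le\epsilon/(10n^2)$. Both claims follow. □

A deviation may come before anything has been learned, so the punishers must be able to learn against opposition. Fix the deviator $i$. For a resource $r$, let $h=|N_r\setminus\{i\}|$, and let $f$ be the number of captives other than $i$.

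**LEMMA 4.3.** *In a $K$-identifiable game, the players other than $i$ can all learn $v_r(l)$ for every $r$ and every $f<l\le h$. Whatever $i$ does, this takes $\mathrm{poly}(n,m,2^K,\log(1/\eta))$ rounds in expectation.*

**PROOF.** Treat the resources with $h\ge1$ one at a time. Order $N_r\setminus\{i\}$ with the captives first, and call its first member the observer.

For $l\ge2$, the first $l-1$ members use $r$, the $l$-th uses it with probability $1/2$, and the rest avoid it. This is possible because $l>f$. Whichever action $i$ takes, the load is $l$ with probability $1/2$. Loads are public, so the players repeat the experiment until it succeeds.

The value at $l=1$ is needed only if $f=0$. There are three cases.

* If $i\notin N_r$, the observer uses $r$ alone.
* If $i\in N_r$ and $K\le h$, the observer has already seen $u_r(2),\dots,u_r(K)$ and infers $u_r(1)$.
* If $i\in N_r$ and $K>h$, the observer uses $r$ and each of the other $h-1$ members joins with probability $1/2$. Whichever action $i$ takes, the load is $1$ or $n_r=h+1$ with probability at least $2^{-K}$. They repeat until this happens. The observer has then seen either $u_r(1)$ or all of $u_r(2),\dots,u_r(n_r)$.

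Finally the observers announce the rounded values through their own actions, with which $i$ cannot interfere. □

We now choose the rule. For a profile $\sigma$ of any set of players, Rosenthal's potential is
$$\Phi(\sigma)=\sum_r\sum_{l=1}^{k_r(\sigma)}v_r(l).$$
Removing a player lowers the potential by exactly that player's utility:
$$\Phi(\sigma)-\Phi(\sigma_{-i})=U_i(\sigma;v).\tag{1}$$

Let $F$ be the maximum of $\Phi$ over profiles of $N$, attained at $a$. Let $F_{-i}$ be its maximum over profiles of $N\setminus\{i\}$. Ties are always broken in a fixed way. The rule plays $a$, and has player $i$ wait with probability $p_i/(2m)$, where
$$p_i=F_{-i}-\Phi(a_{-i}).$$

The point of this charge is that, after paying it, each player wants to maximize $\Phi$. A player who refuses to pay faces opponents who have optimized $\Phi$ without it, and it cannot then raise $\Phi$ above $F$.

**LEMMA 4.4.** *The rule is well defined and truthful, and $V_i=F-F_{-i}\ge-m$. If $b$ attains $F_{-i}$, then $U_i(x,b;v)\le V_i$ for every $x\in\Sigma_i$.*

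**PROOF.** By (1), $U_i(x,b;v)=\Phi(x,b)-F_{-i}\le F-F_{-i}$. In particular $F-F_{-i}\ge-m$. Again by (1), $U_i(a;v)-p_i=F-F_{-i}$. Hence $p_i\le2m$, and $p_i\ge0$ by definition. So the rule is well defined and has the stated value.

Suppose that $i$ misreports its private rewards and the rule selects $a'$. The potential of a profile without $i$ does not involve these rewards. The true utility of $i$ is therefore
$$U_i(a';v)-F_{-i}+\Phi(a'_{-i})=\Phi(a')-F_{-i}\le V_i.\qquad\square$$

**PROOF OF THEOREM 4.1.** We check the hypotheses of Lemma 4.2. Truthfulness is part of Lemma 4.4. As the fallback, take any profile in which everyone waits. It gives each player at most $-m\le V_i$.

To punish $i$, the others run the procedure of Lemma 4.3. They then know $\Phi$ on profiles of $N\setminus\{i\}$ up to a constant, because the terms with $l\le f$ occur in all such profiles. They play a maximizer $b$ from then on. By Lemma 4.4 this holds $i$ to $V_i$ in each round, although they know nothing about its private rewards. Thus $B$ is at most $4m$ times the expected length of the procedure.

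Finally, $a$ maximizes the potential of the true state to within $2nm\eta\le\epsilon$. By (1) it is an $\epsilon$-Nash equilibrium. □

Waiting is a real loss, and we do not bound it by a constant multiple of the optimal cost in general. For traffic to a common destination with affine costs, the familiar price of anarchy bound survives even when waiting is counted.

**PROPOSITION 4.5.** *Consider an identifiable game with waiting in which players choose paths in a directed network, from arbitrary origins to a common destination. Suppose that costs are affine with nonnegative coefficients. In the equilibrium above, the total cost including waiting is at most $5/2$ times the minimum social cost, plus $\epsilon$.*

**PROOF.** Rounding changes $\sum_iV_i$ by at most $2n^2m\eta\le\epsilon/5$, so we may compute with the true costs $c_r=-u_r$. The convention on loads below $f_r$ cancels in $F-F_{-i}$.

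The loads $k_r$ of $a$ form a minimum cost flow in which the $l$-th unit on arc $r$ costs $c_r(l)$. By flow duality [19] there are node prices $\pi$ such that, for each arc $r=(x,y)$, the number $\lambda_r=\pi(x)-\pi(y)$ is at most $c_r(k_r+1)$, and is at least $c_r(k_r)$ if $k_r\ge1$.

Let $b$ attain $F_{-i}$, and let $o$ be socially optimal. The sum of $\lambda$ along a path depends only on its endpoints. Since costs are nondecreasing,
$$-V_i\le\sum_r\lambda_r\bigl(k_r-k_r(b)\bigr)=\sum_{r\in o_i}\lambda_r\le\sum_{r\in o_i}c_r(k_r+1).$$

Let $C=-\sum_iV_i$, and let $SC$ denote social cost without waiting. Sum over $i$ and apply the inequality $y(z+1)\le\frac53y^2+\frac13z^2$ for nonnegative integers [8]. This gives $C\le\frac53SC(o)+\frac13SC(a)$. Since $SC(a)\le C$, we get $C\le\frac52SC(o)$. □

## 5. AN EQUILIBRIUM WITH FREE DISPOSAL

**THEOREM 5.1.** *Every $K$-identifiable congestion game with free disposal, and without waiting, has an $\epsilon$-learning equilibrium for all $T\ge\mathrm{poly}(n,m,2^K,1/\epsilon)$.*

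Players will pay by giving up shared resources, whose rewards can be verified. The difficulty is that a player who leaves a resource changes the rewards of those who stay. We deal with this by letting players *claim* resources and then take turns using them.

Extend each $v_r$ by $v_r(k)=v_r(n_r)$ for $k>n_r$, and define
$$W_r(k)=\max\Bigl\{0,\ \max_{1\le l\le k}l\,v_r(l)\Bigr\},\qquad\rho_r(k)=\min_{1\le h\le k}\frac{W_r(h)}h.$$
The function $\rho_r$ is nonnegative and nonincreasing, and
$$\rho_r(k)\ge\min_{1\le l\le k}v_r(l).\tag{2}$$
If $v_r$ is nonincreasing, then $v_r(k+1)\le W_r(k)/k$, so $W_r(k)/k$ is nonincreasing. In monotone games we therefore have
$$k\rho_r(k)=W_r(k)\quad\text{and}\quad\rho_r(k)\ge v_r(k).\tag{3}$$

For a profile $\sigma$ of claims, put
$$\theta_i(\sigma_i)=\sum_{r\in\sigma_i\setminus Q}v_r(1),\qquad S_i(\sigma)=\sum_{r\in\sigma_i\cap Q}\rho_r(k_r(\sigma)).$$
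The next lemma says that each player's shared reward can be reduced without affecting anyone else's.

**LEMMA 5.2.** *For every profile $\sigma$ and all $\lambda_1,\dots,\lambda_n\in[0,1]$, there is a distribution over action profiles in which each player $i$ uses exactly the private resources of $\sigma_i$, and has expected reward $\lambda_iS_i(\sigma)$ from shared resources.*

**PROOF.** Declare each player $i$ awake with probability $\lambda_i$. Consider a shared resource $r$ with $k$ claimants, of whom $h\ge1$ are awake. If $W_r(h)=0$, then $\rho_r(k)=0$ and nobody uses $r$.

Otherwise let $l$ attain $W_r(h)$. With probability $h\rho_r(k)/W_r(h)\le1$, a uniformly random set of $l$ awake claimants uses $r$. With the remaining probability nobody does. Each awake claimant expects
$$\frac{h\rho_r(k)}{W_r(h)}\cdot\frac lh\cdot v_r(l)=\rho_r(k).$$
Players who are not awake use no shared resource. Every player uses a subset of its claim, which free disposal allows. □

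**PROOF OF THEOREM 5.1.** Use the potential
$$\Psi(\sigma)=\sum_j\theta_j(\sigma_j)+\sum_{r\in Q}\sum_{l=1}^{k_r(\sigma)}\rho_r(l).$$
It satisfies $\Psi(\sigma)-\Psi(\sigma_{-i})=\theta_i(\sigma_i)+S_i(\sigma)$. From now on $F$, $F_{-i}$, $a$ and $b$ refer to $\Psi$, and $V_i=F-F_{-i}$. As in Lemma 4.4,
$$\theta_i(x)+S_i(x,b)\le V_i\quad\text{for all }x\in\Sigma_i.\tag{4}$$

*The rule.* Let $z_i=V_i-\theta_i(a_i)$. Taking $x=a_i\setminus Q$ in (4) gives $z_i\ge0$. Also
$$z_i=S_i(a)-\bigl(F_{-i}-\Psi(a_{-i})\bigr)\le S_i(a).$$
By Lemma 5.2, the rule can give each player its private resources in $a_i$ together with expected shared reward exactly $z_i$. Its utility is then $V_i$.

If $i$ misreports its private rewards and $a'$ is selected, its true utility is
$$\theta_i(a'_i)+S_i(a')-F_{-i}+\Psi(a'_{-i})=\Psi(a')-F_{-i}\le V_i.$$
So the rule is truthful. In the fallback profile everyone takes the empty bundle, and $V_i\ge0$ by (4).

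*The punishment.* There are no captives. After the procedure of Lemma 4.3, the punishers can compute $b$. The only shared values they may still lack are the values $v_r(n_r)$ with $i\in N_r$, and they estimate these as $-1$.

For each shared $r$ with $i\in N_r$, they choose $h\in\{0,\dots,k_r(b)\}$ to minimize the known or estimated value of $v_r(h+1)$. Exactly $h$ of the claimants of $r$ in $b$ then use it.

Suppose that $i$ uses $r$. If $v_r(h+1)$ is known, it is the least of $v_r(1),\dots,v_r(k_r(b)+1)$, since estimates never exceed true values. By (2) it is at most $\rho_r(k_r(b)+1)$. If it is not known, then $h+1=n_r\ge2$, so a punisher sees the value, and the punishers pause while it is announced.

There are at most $m$ such discoveries. Apart from these and their announcements, (4) holds $i$ to $V_i$ in every round. Lemma 4.2 completes the proof. □

## 6. WELFARE WITH FREE DISPOSAL

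All games in this section are monotone and have free disposal. Rounding changes $OPT$ by at most $nm\eta$. By Lemma 4.2, a bound $\sum_iV_i\ge\alpha\,OPT$ for all tables therefore gives equilibrium welfare at least $\alpha\,OPT-\epsilon$.

### 6.1 Matroids and Resource Selection

In a *matroid game*, each $\Sigma_i$ is the family of independent sets of a matroid. A special case is a *resource selection game with abstention*, in which each player takes at most one resource from its own list.

**THEOREM 6.1.** *In an identifiable monotone matroid game, the equilibrium of Theorem 5.1 has welfare at least $OPT/2-\epsilon$.*

**THEOREM 6.2.** *Every monotone resource selection game with abstention, identifiable or not, has an $\epsilon$-learning equilibrium in pure strategies with welfare at least $OPT/2-\epsilon$, for all $T\ge\mathrm{poly}(n,m,1/\epsilon)$.*

Both theorems rest on the following properties of $V_i=F-F_{-i}$.

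**LEMMA 6.3.** *In a monotone matroid game:*

*(a) $V_i(v)$ is nondecreasing in the table $v$.*

*(b) $V_i\ge\sum_{r\in x}\rho_r(k_r(a)+1)$ for every $x\in\Sigma_i$.*

**PROOF.** Let $E$ be the set of *slots* $(r,l)$ with $1\le l\le n+1$, and give slot $(r,l)$ weight $\rho_r(l)$. Call a set of slots independent for $j$ if its resources are distinct and form a bundle in $\Sigma_j$. This defines a matroid, with rank function $\mathrm{rk}_j$. By the matroid union theorem [19], unions of independent sets of the players in $J$ form a matroid with rank function
$$\mathrm{rk}_J(X)=\min_{Y\subseteq X}\Bigl(|X\setminus Y|+\sum_{j\in J}\mathrm{rk}_j(Y)\Bigr).\tag{5}$$

Each $\rho_r$ is nonincreasing, and a maximizer of $\Psi$ uses no private resource of negative reward. So the maximum of $\Psi$ over profiles of $J$ is the maximum weight of an independent set in this union. Let $E_t$ be the set of slots of weight above $t$. By the greedy algorithm, that maximum is $\int_0^\infty\mathrm{rk}_J(E_t)\,dt$. Hence
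$$V_i=\int_0^\infty\delta(E_t)\,dt,\qquad\text{where }\delta=\mathrm{rk}_N-\mathrm{rk}_{N\setminus i}.$$

(a) Raising $v$ raises $\rho$ and enlarges each $E_t$, so it suffices to show that $\delta$ is nondecreasing. Let $X\subseteq X'$. Let $Y$ attain (5) for $\mathrm{rk}_{N\setminus i}(X)$, and let $Y'$ attain it for $\mathrm{rk}_N(X')$. Use $Y\cup Y'$ to bound $\mathrm{rk}_{N\setminus i}(X')$, and $Y\cap Y'$ to bound $\mathrm{rk}_N(X)$. Submodularity of $\mathrm{rk}_j$ for $j\ne i$ and monotonicity of $\mathrm{rk}_i$ give
$$\mathrm{rk}_{N\setminus i}(X')+\mathrm{rk}_N(X)\le\mathrm{rk}_{N\setminus i}(X)+\mathrm{rk}_N(X').$$
This says that $\delta(X)\le\delta(X')$.

(b) The set $I=\{(r,l):l\le k_r(a)\}$ is independent in the union for $N$, and has weight $F$. Thus $|I\cap E_t|=\mathrm{rk}_N(E_t)$ for almost all $t$. For such a $t$, let $Y$ attain (5) for $\mathrm{rk}_N(E_t)$.

Since $|I\cap Y|\le\sum_j\mathrm{rk}_j(Y)$, we must have $E_t\setminus Y\subseteq I$. So $Y$ contains every slot $(r,k_r(a)+1)$ of weight above $t$. Using $Y$ in (5) for $N\setminus i$ gives
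$$\delta(E_t)\ge\mathrm{rk}_i(Y)\ge\bigl|\{r\in x:\rho_r(k_r(a)+1)>t\}\bigr|.$$
Integrating over $t$ proves the claim. □

**PROOF OF THEOREM 6.1.** Let $o$ be an optimal profile, and write $k_r=k_r(a)$ and $k_r^*=k_r(o)$. Apply Lemma 6.3(b) with $x=a_i$ and with $x=o_i$, and sum over the players:
$$2\sum_iV_i\ge\sum_r(k_r+k_r^*)\,\rho_r(k_r+1).$$
All terms are nonnegative. If $k_r^*\ge1$, then by (3) the term of $r$ is at least $W_r(k_r+k_r^*)\ge k_r^*v_r(k_r^*)$. The sum is therefore at least $OPT$. □

**PROOF OF THEOREM 6.2.** We keep the rule and fallback of Theorem 5.1, so the preceding welfare bound applies. There are no captives. It remains to give a deterministic punishment that does not use identifiability.

Call a value *known* once it has been announced during the punishment. Whenever a punisher uses a resource at a load whose value is not known, it announces that value. This happens at most $nm$ times.

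The punishers estimate $v_r(l)$ by the largest known $v_r(l')$ with $l'\ge l$, or by $-1$ if there is none. Let $\hat v$ consist of these estimates and the true private rewards of $i$. This table is monotone, agrees with all known values, and satisfies $\hat v\le v$. By Lemma 6.3(a), $V_i(\hat v)\le V_i(v)$.

Let $\hat b$ maximize $\Psi$ for $\hat v$ over profiles of $N\setminus\{i\}$. Computing it does not require the private rewards of $i$. In each round the punishers act as follows.

1. If some shared $r$ with $i\in N_r$ has $k_r(\hat b)=0$ and $v_r(1)$ is not known, one punisher uses $r$ and the others abstain.
2. Otherwise they play $\hat b$.

Consider such a round in which nothing new is discovered. In case 1, player $i$ must have joined $r$, and $v_r(2)$ must be known. Its reward is $\hat v_r(2)\le\hat v_r(1)\le\hat\rho_r(k_r(\hat b)+1)$.

In case 2, suppose that $i$ uses a shared $r$. Then $v_r(k_r(\hat b)+1)$ is known: either a punisher is on $r$ and discovered nothing, or $k_r(\hat b)=0$ and case 1 did not apply. By (3) the reward is again at most $\hat\rho_r(k_r(\hat b)+1)$.

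In both cases (4), applied to $\hat v$, bounds the reward by $V_i(\hat v)\le V_i(v)$. The same bound covers abstention and private resources. Thus $B$ is polynomial, and Lemma 4.2 applies. □

By shifting all costs, abstention may be given any known cost common to the players. So adding one strictly dominated outside option to the counterexample of [20] restores existence.

### 6.2 Arbitrary Bundles

For arbitrary bundles we use a different rule. We say that players have *private communication* if, between rounds, any two can exchange messages that the others do not see. We use it only in punishments, and with two players it is not needed.

**THEOREM 6.4.** *Every $K$-identifiable monotone congestion game with free disposal and private communication has an $\epsilon$-learning equilibrium with welfare at least $OPT/4-\epsilon$, for all $T\ge\mathrm{poly}(n,m,2^K,1/\epsilon)$.*

Each player will receive the better of two offers. One is its security level. The other is what remains of its part in an optimal allocation of the shared resources, after the other players have collected their security levels.

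**The first offer.** For a distribution $x$ over $\Sigma_i$, define
$$g_i(x)=\min_{\sigma_{-i}}\ \mathbb E_{\sigma_i\sim x}\,S_i(\sigma_i,\sigma_{-i})\ge0,$$
and extend $\theta_i$ linearly. Let $s_i$ maximize $\theta_i+g_i$, and let $w_i$ be the maximum. Call $d_i=g_i(s_i)$ the *demand* of $i$. These objects depend only on the shared rewards and the private rewards of $i$.

Dropping private resources does not change $g_i$, so $\theta_i(s_i)\ge0$. Consequently
$$w_i\ge d_i\quad\text{and}\quad w_i\ge\max_{x\in\Sigma_i}\theta_i(x).\tag{6}$$

**The second offer.** Let $o$ maximize $\sum_{r\in Q}W_r(k_r(o))$ over profiles that use only shared resources, and let $OPT_Q$ be the maximum. Draw bundles $\sigma_j\sim s_j$ independently. For $A\subseteq N$ and $r\in Q$, let
$$C_r(A)=\{j:r\in o_j\}\cup\{j\in A:r\in\sigma_j\}.$$
We use three ways of counting load:
$$Z_r(A)=|C_r(A)|,\qquad Z^i_r(A)=|C_r(A)\cup\{i\}|,\qquad Z^+_r(A)=|C_r(A)|+1.$$

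Each count defines a deterministic process on the time interval $[0,1]$. All players start active. While the active set is $A$, each $j\in A$ accumulates credit at rate
$$\mathbb E\sum_{r\in\sigma_j\cap Q}\rho_r(Z_r(A)),$$
with $Z^i$ or $Z^+$ in place of $Z$ for the other processes. Player $j$ becomes inactive as soon as its credit reaches $d_j$, or at time $1$. The process for $Z^i$ is run on $N\setminus\{i\}$.

Denote the active sets at time $\tau$ by $A_\tau$, $A^i_\tau$ and $A^+_\tau$. The second offer to $i$ is
$$O_i=\int_0^1\mathbb E\sum_{r\in o_i}\rho_r\bigl(Z^i_r(A^i_\tau)\bigr)\,d\tau.$$
Since $Z^i$ counts $i$ on every resource, $O_i$ does not depend on the private rewards of $i$.

**LEMMA 6.5.** *For all $i$ and $\tau<1$, we have $A_\tau\setminus\{i\}\subseteq A^i_\tau\subseteq A^+_\tau$.*

**PROOF.** If $A\setminus\{i\}\subseteq A'$, then $Z_r(A)\le Z^i_r(A')$ and $Z^i_r(A)\le Z^+_r(A')$. Consider either of these two pairs of processes. Suppose that some $j\ne i$ stops strictly earlier in the second process than in the first, and choose such a $j$ with the earliest stopping time $\tau_0$ in the second.

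Before $\tau_0$, each player other than $i$ that is active in the first process is active in the second. So until $\tau_0$, player $j$ accumulates credit at least as fast in the first. Since $\tau_0<1$, it has reached $d_j$ in the second process, and hence also in the first. This is a contradiction. □

**LEMMA 6.6.** $\ \sum_iO_i+2\sum_id_i\ge OPT_Q$.

**PROOF.** Abbreviate $Z_r(A^+_\tau)$ to $Z_r$. For $r\in o_i$, player $i$ belongs to every set $C_r(A)$. Lemma 6.5 therefore gives
$$O_i\ge\int_0^1\mathbb E\sum_{r\in o_i}\rho_r(Z_r)\,d\tau.$$
By (3), $2\rho_r(k+1)\ge\rho_r(k)$ for $k\ge1$. The credit of $i$ in the process for $Z^+$ never exceeds $d_i$, so
$$2d_i\ge\int_0^1\mathbf 1[i\in A^+_\tau]\ \mathbb E\sum_{r\in\sigma_i\cap Q}\rho_r(Z_r)\,d\tau.$$

Add these inequalities over all players. Each of the $Z_r$ members of $C_r(A^+_\tau)$ contributes $\rho_r(Z_r)$ at least once. Resource $r$ thus contributes at least $W_r(Z_r)\ge W_r(k_r(o))$, at every time and for every draw. □

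**PROOF OF THEOREM 6.4.** *The rule.* Call $i$ an *owner* if $O_i>w_i$, and *cautious* otherwise. Draw $\tau$ uniformly from $[0,1)$, and draw the bundles $\sigma_j\sim s_j$, all independently. An owner $i$ claims $o_i$. A cautious player $j$ claims $\sigma_j$ if $j\in A_\tau$, and claims $\sigma_j\setminus Q$ otherwise.

The number of claims on a shared $r$ is at most $Z_r(A_\tau)$, which is at most $Z^i_r(A^i_\tau)$ by Lemma 6.5. So an owner's expected value of $S_i$ is at least $O_i$.

A cautious player's expected value of $S_j$ is at least $d_j$. If $j$ stops before time $1$, this holds because the value is at least its credit. Otherwise $j$ always claims $\sigma_j$, which is independent of the other claims, and the bound follows from the definition of $g_j$.

By Lemma 5.2 we can reduce these expected shared rewards to exactly $O_i$ and $d_j$. Then $V_i=\max\{w_i,O_i\}$ for every player.

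*Truthfulness and fallback.* A false private report by $i$ leaves $O_i$ and $g_i$ unchanged. It gives $i$ either $O_i$, or $\theta_i(s')+g_i(s')\le w_i$ for some distribution $s'$. So the rule is truthful. The empty profile is again a fallback.

*Welfare.* By Lemma 6.6 and (6),
$$OPT\le OPT_Q+\sum_i\max_{x\in\Sigma_i}\theta_i(x)\le\sum_i(O_i+2d_i+w_i)\le4\sum_iV_i.$$

*The punishment.* We must hold $i$ to $w_i$ without knowing $\theta_i$. This is an approachability problem in the sense of Blackwell [3]. The punishers run the procedure of Lemma 4.3 and estimate the remaining values $v_r(n_r)$ as $-1$. When one of them sees such a value, it tells the others.

One punisher runs the Hedge algorithm [11] over the at most $2^{nm}$ joint actions $y$ of the punishers, and privately tells each of them what to play. If $i$ chooses $x_k$ in round $k$, the loss $\ell_k(y)\in[-m,m]$ is the estimated shared reward of $i$ in the profile $(x_k,y)$. By (3), $\ell_k(y)\le S_i(x_k,y)$.

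Given the past, $x_k$ is independent of the action $y_k$ that is drawn. With its learning rate tuned to $T$, Hedge therefore guarantees for every $t\le T$ that
$$\mathbb E\sum_{k\le t}\ell_k(y_k)\le\mathbb E\min_y\sum_{k\le t}\ell_k(y)+O\bigl(m\sqrt{nmT}\bigr)\le t\,\mathbb E\,g_i(\bar x)+O\bigl(m\sqrt{nmT}\bigr),$$
where $\bar x$ is the empirical distribution of $x_1,\dots,x_t$.

The actual shared reward of $i$ equals $\ell_k(y_k)$, except in at most $m$ rounds of discovery. Its private reward totals $t\,\theta_i(\bar x)$. Since $\theta_i(\bar x)+g_i(\bar x)\le w_i\le V_i$, the punishment condition holds with
$$B=O\bigl(m\sqrt{nmT}\bigr)+\mathrm{poly}\bigl(n,m,2^K,\log(1/\eta)\bigr).$$
Lemma 4.2 completes the proof. □

## 7. THE LIMITS OF LEARNING EQUILIBRIUM

The next example has no private resources, and players who cooperated could each learn the entire state. It fails because a deviator can stop them from learning where to punish.

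**THEOREM 7.1.** *Let $K\ge2$. Let the reward functions $u^0,u^1$ agree at loads $2,\dots,K$, with $\Delta=u^1(1)-u^0(1)>0$. There is a $K$-player game with waiting, using only these functions, in which every player is a potential user of every resource, and which has no $\epsilon$-learning equilibrium for any $\epsilon<\Delta/4$ and any $T$. Private communication does not help.*

**PROOF.** Let $q=4K$ and $\mathcal R=\{1,\dots,q\}^K$. The bundles of player $j$ are the $q$ slices $\{r:r_j=z\}$. For $K=2$, one player picks a row of a grid and the other picks a column. There is one state for each $p\in\mathcal R$. In it, $p$ has reward function $u^1$ and all other resources have $u^0$.

In every profile, each player uses exactly $\binom{K-1}{l-1}(q-1)^{K-l}$ resources of load $l$. Apart from waiting, its utility is therefore a constant $\beta$, plus $\Delta$ if it is alone on $p$. Welfare never exceeds $K\beta+\Delta$. Fix any strategy profile and draw $p$ uniformly. Some player $j$ then has expected utility at most $\beta+\Delta/2$.

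Let $j$ deviate as follows. In state $p$ it always picks the slice that contains $p$, never waits, and sends only fixed messages. No other player is ever alone on $p$, so none observes a reward that differs from $u^0$.

The distribution of the others' play thus depends on $p$ only through $p_j$. In each round, each of them covers $p$ with probability $1/q$. So $j$ is alone on $p$ with probability at least $1-(K-1)/q\ge3/4$. Its gain, averaged over the states, is at least $\Delta/4$, and hence it gains this much in some state. □

The same proof applies to free disposal. Take $u^0\equiv0$ and $u^1=(1,0,\dots,0)$, and allow all subsets of slices.

It also applies to matroids. With these rewards on the grid, let player 1 take at most one cell from each column, and player 2 at most one from each row. Player 1 can occupy a whole row, in which player 2 can cover only one cell, and symmetrically for columns. So identifiability cannot be dropped from Theorems 5.1, 6.1 and 6.4, and Theorem 6.2 does not extend to partition matroids.

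We can now state the characterization.

**THEOREM 7.2.** *Let $K\ge2$, and let $\mathcal C$ be a class of cost functions that is bounded at each load. The following are equivalent.*

*(i) Any two functions in $\mathcal C$ that agree at loads $2,\dots,K$ also agree at load $1$.*

*(ii) A learning equilibrium exists in every congestion game with waiting in which each resource has an unknown cost function from $\mathcal C$ and each shared resource has at least $K$ potential users.*

**PROOF.** If (i) holds, each game in (ii) is $K$-identifiable, and Theorem 4.1 applies after scaling. If (i) fails, Theorem 7.1 gives a game that has no learning equilibrium even on a subset of its states. □

**COROLLARY 7.3.** *For polynomials of degree at most $d$ with coefficients in $[0,1]$, statement (ii) holds if and only if $K\ge d+2$.*

**PROOF.** If $K\ge d+2$, the values at $2,\dots,K$ determine the polynomial. Otherwise, take the polynomial whose coefficients all equal $1/2$, and add a small nonzero multiple of $\prod_{l=2}^K(x-l)$. The two polynomials violate (i). □

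Finally, the full efficiency of the symmetric case cannot be recovered, even in the setting of Theorem 6.2.

**PROPOSITION 7.4.** *There is an identifiable monotone resource selection game with abstention in which every $\epsilon$-learning equilibrium has welfare at most $\frac{11}{12}OPT+\epsilon/2$ in some state.*

**PROOF.** Two players share a resource with $u(1)=1$ and $u(2)=0$. Each also has a private resource whose reward is $0$ or $1/2$. In state $(1/2,1/2)$ welfare is at most $3/2$, so one of them, say player 1, receives at most $3/4$.

Let $x$ be the expected fraction of rounds in which player 1 is alone on the shared resource in state $(0,1/2)$. In state $(1/2,1/2)$ it can earn at least $x$ by behaving as if its private reward were $0$. Hence $x\le3/4+\epsilon$.

In state $(0,1/2)$, a round has welfare at most $3/2$ if player 1 is alone on the shared resource, and at most $1$ otherwise. Welfare is thus at most $1+x/2\le11/8+\epsilon/2$, while $OPT=3/2$. □

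We do not know the best constants in Section 6, or whether Theorem 6.4 holds for three or more players without private communication.

## 8. REFERENCES

[1] H. Ackermann, H. Röglin, and B. Vöcking. On the impact of combinatorial structure on congestion games. *Journal of the ACM*, 55(6), 2008.

[2] I. Ashlagi, D. Monderer, and M. Tennenholtz. Learning equilibrium in resource selection games. In *Proc. of AAAI*, pages 18–23, 2007.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[4] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 100:295–328, 2001.

[5] E. Boursier and V. Perchet. Selfish robustness and equilibria in multi-player bandits. In *Proc. of COLT*, 2020. arXiv:2002.01197.

[6] R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence*, 159:27–47, 2004.

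[7] R. Brafman and M. Tennenholtz. Optimal efficient learning equilibrium: Imperfect monitoring in symmetric games. In *Proc. of AAAI*, 2005.

[8] G. Christodoulou and E. Koutsoupias. The price of anarchy of finite congestion games. In *Proc. of STOC*, 2005.

[9] E. Clarke. Multipart pricing of public goods. *Public Choice*, 11:17–33, 1971.

[10] R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division. In *Proc. of EC*, 2013.

[11] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[12] T. Groves. Incentives in teams. *Econometrica*, 41:617–631, 1973.

[13] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37(3):419–436, 2012.

[14] J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *Proc. of STOC*, 2008.

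[15] J. Hörner, S. Lovo, and T. Tomala. Belief-free equilibria in games with incomplete information: Characterization and existence. *Journal of Economic Theory*, 146:1770–1795, 2011.

[16] P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu. Ex-post implementation and preference aggregation via potentials. *Economic Theory*, 37:469–490, 2008.

[17] R. Rogers and A. Roth. Asymptotically truthful equilibrium selection in large congestion games. In *Proc. of EC*, 2014. arXiv:1311.2625.

[18] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

[19] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[20] M. Tennenholtz and A. Zohar. Learning equilibria in repeated congestion games. In *Proc. of AAMAS*, 2009.

[21] R. Xu, H. Wang, X. Zhang, B. Li, and P. Cui. Competing for shareable arms in multi-player multi-armed bandits. In *Proc. of ICML*, 2023. arXiv:2305.19158.
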